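# Convergence and Privacy of Piggyback Federated Learning: Counterexamples and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The piggyback scheme of Chen et al. combines local SGD, Gaussian perturbation, sparsification, quantization and a noisy channel. We show that its convergence theorem is false as published, so no proof of it at full strength exists. We give a corrected theorem with a three-step elementary proof. It keeps the original smoothness and variance assumptions, algorithm, output and initialization term. It changes the error terms, includes a measure of data heterogeneity, and adds a restriction on the learning rate. For one-coordinate sparsification, at least two devices and dimensions, and sufficiently long runs, the corrected bound is attained up to an absolute constant. We also refute the published privacy theorem and prove a replacement for coordinatewise clipped updates.**

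***Index Terms*—Federated learning, local SGD, gradient compression, differential privacy, counterexamples.**

## I. Introduction

Federated learning (FL) over wireless links is constrained by communication, energy and privacy. Chen et al. [1] address these constraints together. Each device takes several stochastic gradient steps, perturbs and compresses its update, and sends it through a Gaussian channel. Their energy optimization rests on a convergence bound [1, Theorem 2], which we regard as the main theorem, and a privacy bound [1, Theorem 1].

A simpler proof of the convergence bound cannot be given, because the bound is false. Take one device, one dimension, one local step, one quantization level and no added noise. The scheme is then ordinary SGD. On $f(w)=w^2/2$, with unit gradient variance and learning rate $\gamma=1/10$,

$$\mathbb E w_{t+1}^2=0.81\,\mathbb E w_t^2+0.01 .$$

The mean squared gradient tends to $1/19$, whereas the published upper bound tends to $1/25$. We therefore determine what does hold and prove it directly. Our contributions are as follows.

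- We give three counterexamples to the convergence theorem. They show that its noise terms have the wrong order in $\gamma$, that its learning rate condition permits divergence, and that it omits heterogeneity (Proposition 2).
- We prove a corrected bound for smooth nonconvex losses with bounded gradient variance, under the learning rate condition (7) (Theorem 2). One estimate on the spread of the local models controls both client drift and compression error.
- For one-coordinate sparsification, at least two devices and dimensions, and sufficiently long runs, we give a matching lower bound (Theorem 3).
- We refute the privacy theorem (Proposition 1). Our replacement for clipped updates (Theorem 1) recovers the published guarantee when quantization is fine enough and the artificial noise dominates the channel noise.

Our counterexamples concern the statements printed in [1]. We did not have its supplementary file, and we use none of its lemmas.

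Section II reviews related work, and Section III fixes the model. Section IV proves the corrected bounds. Section V gives the counterexamples and the lower bound, and Section VI concludes.

## II. Related Work

*Convergence of Local SGD:* Following the average of the local models is a standard device [2], [3]. The closest argument to ours is that of Yu, Jin and Yang [3], who treat heterogeneous nonconvex losses without compression. Our first step uses the splitting behind their Lemma 2. Without momentum, their theorem requires $\gamma LH\le1/6$, in the notation below, and has smaller drift constants than ours. Lower bounds for uncompressed convex problems appear in [4].

*Compressed Updates:* FedPAQ [5] and FedCOM [6] analyze local SGD with unbiased compression for homogeneous data. We follow them in treating compression as a centered perturbation of the averaged model. The factor $1+\omega/N$, where $\omega$ is the compression variance and $N$ the number of devices, already occurs in [6]. The interaction of compression with heterogeneity is studied in [7]. Our quantizer estimate is that of QSGD [8].

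*Differential Privacy in FL:* Liu and Simeone [9] use channel noise for privacy. Zhang et al. [10] and Hu, Gong and Guo [11] use sparsification. The conditioning argument in Theorem 1 is that of [11].

The ingredients of our upper bounds are thus known. The simplification lies in their arrangement. An orthogonal decomposition reduces the compression error to the spread of the local models, so compression needs no recursion of its own. A completed square then handles the gradients at the local models directly.

## III. System Model and Preliminaries

### A. System Model

Write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. The objective is $f=\operatorname{avg}_i f_i$ on $\mathbb R^d$, with minimum $f^*$. Training starts at a fixed $w^0$, and $\Delta=f(w^0)-f^*$. There are $K$ rounds of $H$ steps, and $T=KH$.

*Assumption 1:* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2:* Given the past, the devices' stochastic gradients are independent and unbiased, with variance at most $\nu^2=G^2/B$. Here $B$ is the mini-batch size.

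In a round that starts from the server model $x$, device $i$ computes

$$w_i^0=x,\qquad w_i^{s+1}=w_i^s-\gamma(u_i^s+\xi_i^s),\qquad 0\le s<H,$$

where $u_i^s=\nabla f_i(w_i^s)$ and $\xi_i^s$ is the sampling error. Its differential is $g_i=(x-w_i^H)/\gamma$. Bars denote averages over devices, and $v^s=\operatorname{avg}_i w_i^s$. As in [1], performance is measured at a uniformly chosen local model:

$$A_T=\frac1T\sum_{\text{rounds}}\ \sum_{s=0}^{H-1}\operatorname{avg}_i\mathbb E\|\nabla f(w_i^s)\|^2 .$$

### B. Compression and Wireless Model

The compressor $C$ draws a uniform mask $m\in\{0,1\}^d$ with $l$ ones and forms $S=(d/l)\,m\circ g$. It then rounds each coordinate of $S$, without bias, to an adjacent multiple of $\|S\|/Q$. Here $Q$ is a positive integer, and the output is zero if $S=0$. Put

$$\theta=\frac dl\Big(1+\frac{\sqrt l}{Q}\Big),\qquad \omega=\theta-1,\qquad \kappa=Q(Q+\sqrt l).\tag{1}$$

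The quantities $\theta$ and $\kappa$ are $\theta_{q,s}$ and $\kappa_{q,s}$ in [1].

Let $a_i=h_i\alpha_i>0$ be the product of the channel gain and the transmit scaling. The server receives $y_i$ and forms its next model $x^+$ by

$$y_i=a_iC(g_i+\eta_i)+n_i,\qquad x^+=x-\gamma\operatorname{avg}_i\frac{y_i}{a_i},\tag{2}$$

where $\eta_i\sim\mathcal N(0,\sigma_i^2I_d)$ and $n_i\sim\mathcal N(0,N_0I_d)$. All noises and compression randomness are drawn independently across devices and rounds.

### C. Differential Privacy Preliminaries

Two datasets are neighbors if they differ by replacing one record. A mechanism is $(\epsilon,\delta)$-differentially private (DP) if its output laws on neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

For $\rho>1$, let $D_\rho(P\|P')=\frac1{\rho-1}\log\mathbb E_{P'}(dP/dP')^\rho$. We use the following facts from [12].

- Two Gaussians with covariance $s^2I$ and means at distance $r$ have $D_\rho=\rho r^2/(2s^2)$.
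- Post-processing does not increase $D_\rho$, and uniform bounds on $D_\rho$ add under adaptive composition.
- If $D_\rho\le\lambda$ for all neighbors, the mechanism is $(\lambda+\frac{\log(1/\delta)}{\rho-1},\delta)$-DP for every $\delta\in(0,1)$.

### D. The Published Statements

*Claim C ([1, Theorem 2]):* Under Assumptions 1 and 2, if

$$\gamma^2L^2H^2\theta+\gamma L\le1,\tag{3}$$

then

$$A_T\le\frac{2\Delta}{\gamma T}+\underbrace{2\gamma^2L^2H^2\theta\nu^2}_{e_c}+\underbrace{\frac{2d\gamma^2L^2\kappa}{N}\operatorname{avg}_i\Big(\sigma_i^2+\frac{N_0}{a_i^2}\Big)}_{e_{dp}}.\tag{4}$$

We read the initial point $v^0$ in [1, (18)] as $w^0$, as in [1, Corollary 1].

*Claim P ([1, Theorem 1]):* If each coordinate of $g_i$ is clipped to $[-Z/\sqrt d,Z/\sqrt d]$, then the scheme is $(\epsilon_i,\delta)$-DP for device $i$, with

$$\epsilon_i=\frac{2K\rho\kappa Z^2}{d(\sigma_i^2+N_0/a_i^2)}+\frac{\log(1/\delta)}{\rho-1}.\tag{5}$$

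As in [1], clipping is a hypothesis of the privacy analysis only.

## IV. Corrected Guarantees for the Piggyback Approach

### A. Stochastic Compression

**Lemma 1.** *For every $g\in\mathbb R^d$,*

$$\mathbb EC(g)=g,\qquad \mathbb E\|C(g)-g\|^2\le\omega\|g\|^2,\qquad \|C(g)\|\le\theta\|m\circ g\|.$$

*If $l=1$, then $C(g)=d\,g_J\mathbf e_J$ for a uniform coordinate $J$, and the variance equals $(d-1)\|g\|^2$.*

*Proof:* We have $\mathbb ES=g$ and $\mathbb E\|S\|^2=(d/l)\|g\|^2$. Let $\tau=\|S\|/Q$. The variance of rounding $S_j$ is the product of its distances to the two adjacent grid points, which is at most $\tau|S_j|$. Since $\|S\|_1\le\sqrt l\|S\|$, we obtain

$$\mathbb E\|C(g)\|^2\le(1+\sqrt l/Q)\,\mathbb E\|S\|^2=\theta\|g\|^2 .$$

Rounding changes at most $l$ coordinates, each by at most $\tau$, which gives the third assertion. If $l=1$, then $S$ already lies on the grid. ∎

### B. Privacy Analysis

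**Theorem 1.** *Suppose each coordinate of $g_i$ is clipped to $[-Z/\sqrt d,Z/\sqrt d]$. Set $s_i^2=\sigma_i^2$ if $\sigma_i>0$. If $\sigma_i=0$, assume $N_0>0$ and set $s_i^2=N_0/(a_i\theta)^2$. For all $\rho>1$ and $\delta\in(0,1)$, the transcript of $K$ rounds is $(\epsilon_i,\delta)$-DP for device $i$, with*

$$\epsilon_i=\frac{2K\rho\,lZ^2}{d\,s_i^2}+\frac{\log(1/\delta)}{\rho-1}.\tag{6}$$

*Proof:* Fix the earlier transcript. Also fix the current mini-batch indices, the mask, and the uniform variables used for rounding. These have data-independent laws, so a bound on $D_\rho$ for every value of them also holds after averaging. Clipping gives $\|m\circ g_i\|\le Z\sqrt{l/d}$.

If $\sigma_i>0$, then $y_i$ is a post-processing of the $l$ selected coordinates of $g_i+\eta_i$. Their mean changes by at most $2Z\sqrt{l/d}$ between neighbors. If $\sigma_i=0$, then $y_i$ is itself Gaussian, and by Lemma 1 its mean changes by at most $2a_i\theta Z\sqrt{l/d}$.

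In either case one round has $D_\rho\le2\rho lZ^2/(ds_i^2)$. The other devices depend on the data of device $i$ only through the earlier transcript. Composition and conversion give (6). ∎

For $\sigma_i>0$, Theorem 1 implies Claim P whenever $l(\sigma_i^2+N_0/a_i^2)\le\kappa\sigma_i^2$. This holds, for example, if $Q\ge\sqrt l$ and $N_0\le a_i^2\sigma_i^2$.

### C. Convergence Analysis

Let $\zeta\ge0$ be any number such that, in every round and for every $s<H$,

$$\mathbb E\operatorname{avg}_i\|\nabla f_i(v^s)-\nabla f(v^s)\|^2\le\zeta^2 .$$

Such a number exists for each finite run, because gradients grow at most linearly and all iterates therefore have finite second moments. In particular, any uniform bound $\zeta^2$ on $\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2$ is admissible. Define

$$\Gamma=\nu+\sqrt H\,\zeta,\qquad V=d\operatorname{avg}_i\Big(\theta\sigma_i^2+\frac{N_0}{a_i^2}\Big).$$

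**Theorem 2.** *Under Assumptions 1 and 2, if*

$$\gamma LH\le1\qquad\text{and}\qquad\gamma L\Big(1+\frac{2H\omega}N\Big)\le\frac34,\tag{7}$$

*then*

$$A_T\le\frac{2\Delta}{\gamma T}+\frac{\gamma L}N\Big(\nu^2+10\omega\Gamma^2+\frac VH\Big)+30\gamma^2L^2(H-1)\Gamma^2.\tag{8}$$

*Proof:* Consider one round.

*Step 1: Spread of the local models.* Give families $(z_i)$ the norm $(\mathbb E\operatorname{avg}_i\|z_i\|^2)^{1/2}$. Subtracting the device average does not increase this norm. Let $Y_s$ be the norm of

$$w_i^s-v^s=-\gamma\sum_{j<s}\big[(u_i^j-\bar u^j)+(\xi_i^j-\bar\xi^j)\big].$$

Writing $u_i^j=\nabla f_i(v^j)+[\nabla f_i(w_i^j)-\nabla f_i(v^j)]$ shows that $(u_i^j-\bar u^j)$ has norm at most $\zeta+LY_j$. Sampling errors at different steps are orthogonal, so their sum has norm at most $\sqrt s\,\nu$. Hence $Y_s\le\gamma\sqrt s\,\Gamma+\gamma L\sum_{j<s}Y_j$ for $s\le H$. Induction and $\gamma LH\le 1$ give

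$$Y_s\le\gamma\sqrt s\,\Gamma(1+\gamma L)^s\le e\gamma\sqrt s\,\Gamma .\tag{9}$$

*Step 2: Descent over the round.* We have $v^{s+1}=v^s-\gamma(\bar u^s+\bar\xi^s)$ and $x^+=v^H-\gamma\chi$, where $\chi=\operatorname{avg}_i(y_i/a_i-g_i)$. Given the local steps, the summands of $\chi$ are independent and centered. By Lemma 1,

$$N\,\mathbb E\|\chi\|^2\le\omega\,\mathbb E\operatorname{avg}_i\|g_i\|^2+V .$$

Since $\gamma(g_i-\bar g)=v^H-w_i^H$, the same estimate (9) controls this error:

$$\mathbb E\operatorname{avg}_i\|g_i\|^2=\mathbb E\|\bar g\|^2+\frac{Y_H^2}{\gamma^2}\le2H\sum_{s<H}\mathbb E\|\bar u^s\|^2+10H\Gamma^2 .$$

Here we used $\bar g=\sum_s\bar u^s+\sum_s\bar\xi^s$, the bound $\mathbb E\|\sum_s\bar\xi^s\|^2\le H\nu^2/N$, and $2+e^2<10$.

Apply $f(w+z)\le f(w)+\langle\nabla f(w),z\rangle+\frac L2\|z\|^2$ to each move in the sequence $v^0,\dots,v^H,x^+$, take expectations, and multiply by $2/\gamma$. The total coefficient of $\mathbb E\|\bar u^s\|^2$ is $\gamma L(1+2H\omega/N)\le3/4$. Thus

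$$\sum_{s<H}\mathbb E\Big[2\langle\nabla f(v^s),\bar u^s\rangle-\tfrac34\|\bar u^s\|^2\Big]\le\frac2\gamma\mathbb E[f(x)-f(x^+)]+\frac{\gamma L}N\big(H\nu^2+10H\omega\Gamma^2+V\big).\tag{10}$$

*Step 3: Completing the square.* Fix $s$, and put

$$\beta=\|\nabla f(v^s)\|,\qquad r=L\big(\operatorname{avg}_i\|w_i^s-v^s\|^2\big)^{1/2}.$$

Smoothness gives $\|\bar u^s-\nabla f(v^s)\|\le r$ and $\operatorname{avg}_i\|\nabla f(w_i^s)\|^2\le(\beta+r)^2$. Expanding around $\nabla f(v^s)$, the bracket in (10) is at least

$$\tfrac54\beta^2-\tfrac12\beta r-\tfrac34r^2=(\beta+r)^2+\tfrac14(\beta-5r)^2-8r^2\ \ge\ \operatorname{avg}_i\|\nabla f(w_i^s)\|^2-8r^2 .$$

By (9), the expectations of $8r^2$ sum over $s<H$ to at most $4e^2\gamma^2L^2H(H-1)\Gamma^2$, and $4e^2<30$. Substitute into (10), sum over the rounds, and divide by $T$. ∎

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. If $T\ge N\max\{H^2,\,2(1+2H\omega/N)^2\}$ and $\gamma=\sqrt N/(L\sqrt T)$, then*

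$$A_T\le\frac{2L\Delta+\nu^2+10\omega\Gamma^2+V/H}{\sqrt{NT}}+\frac{30N(H-1)\Gamma^2}T .$$

*Proof:* The condition on $T$ gives (7). Substitute $\gamma$ into (8). ∎

### D. Comparison With the Published Bound

Condition (3) implies $\gamma L<5/8$ and $\gamma LH\le\theta^{-1/2}$. Hence (7) follows from (3) together with $\gamma LH\omega\le N/16$. If $N\ge16\sqrt\theta$, it follows from (3) alone.

Claim C also holds up to a constant in a restricted regime. Suppose (7) holds, $\zeta=0$, $\gamma LNH^2\ge1$ and $\gamma LH\kappa\ge\theta$. Then

$$\frac{\gamma L}N(1+10\omega)\nu^2\le5e_c,\qquad 30\gamma^2L^2(H-1)\nu^2\le4e_c,\qquad\frac{\gamma LV}{NH}\le\frac{e_{dp}}2 .$$

Therefore $A_T\le2\Delta/(\gamma T)+9e_c+e_{dp}/2$.

## V. Counterexamples and Tightness

### A. Failure of the Privacy Claim

**Proposition 1.** *Claim P is false.*

*Proof:* Take $d=200$, $\sigma_1=0$, $w^0=0$, and let $N,K,H,l,Q,Z,a_1,N_0$ all equal $1$. The dataset is one record $z\in\{-1,1\}$, with loss $\frac12\|w+z\mathbf 1/\sqrt d\|^2$. Then $g_1=z\mathbf 1/\sqrt d$ satisfies the clipping bound, and Lemma 1 gives

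$$y_1=z\sqrt d\,\mathbf e_J+n_1 .$$

Let $E$ be the event that some coordinate of $y_1$ exceeds $\sqrt d/2$. The Gaussian tail bound gives

$$\Pr(E\mid z=1)\ge1-e^{-25},\qquad\Pr(E\mid z=-1)\le200e^{-25}<3\cdot10^{-9}.$$

However, $\kappa=2$, so (5) with $\rho=25$ and $\delta=10^{-5}$ gives $\epsilon_1<1$. That would force $\Pr(E\mid z=1)<2\cdot10^{-5}$. ∎

By continuity, the violation persists for small $\sigma_1>0$. The sensitivity calculation in [1, (15)] omits the rescaling by $d/l$, which lifts the transmitted coordinate above the channel noise.

### B. Failure of the Convergence Claim

All remaining examples belong to one family. Let $l=1$, and choose vectors $b_i$ with $\bar b=0$ and $\operatorname{avg}_i\|b_i\|^2=\zeta^2$. Device $i$ has two records $z=\pm G\mathbf e_1$, sampled with replacement, with loss

$$\tfrac L2\|w\|^2+\langle b_i+z,w\rangle .$$

Then $f=\frac L2\|w\|^2$, Assumptions 1 and 2 hold, and the sampling variance is exactly $\nu^2$. Set

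$$q=1-\gamma L,\qquad p=1-q^H,\qquad V_1=d\operatorname{avg}_i\Big(d\sigma_i^2+\frac{N_0}{a_i^2}\Big),$$

$$M_s=\sum_{j<s}q^{2j},\qquad W_s=\frac{(1-q^s)^2\zeta^2}{L^2}+\gamma^2\nu^2M_s .$$

**Lemma 2.** *For this family, let $X_k$ be the expected squared norm of the server model after $k$ rounds. Then*

$$X_{k+1}=\Big[(1-p)^2+\frac{(d-1)p^2}N\Big]X_k+R,\qquad R=\frac{\gamma^2\nu^2M_H+(d-1)W_H+\gamma^2V_1}N,\tag{11}$$

$$A_T=\frac{L^2}T\sum_{k<K}\sum_{s<H}\big(q^{2s}X_k+W_s\big).\tag{12}$$

*Proof:* The local recursion has the solution

$$w_i^s=q^sx-\frac{1-q^s}Lb_i-\gamma\sum_{j<s}q^{s-1-j}\xi_i^j .$$

Cross terms vanish after taking expectations and averaging over devices. This gives (12), and also

$$\mathbb E\|v^H\|^2=(1-p)^2X_k+\frac{\gamma^2\nu^2M_H}N,\qquad\gamma^2\,\mathbb E\operatorname{avg}_i\|g_i\|^2=p^2X_k+W_H .$$

The last assertion of Lemma 1 gives $N\,\mathbb E\|\chi\|^2=(d-1)\mathbb E\operatorname{avg}_i\|g_i\|^2+V_1$. Finally, $X_{k+1}=\mathbb E\|v^H\|^2+\gamma^2\mathbb E\|\chi\|^2$. ∎

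**Proposition 2.** *Claim C is false. It remains false if its right-hand side is multiplied by any absolute constant.*

*Proof:* Each of the following examples suffices. All have $l=Q=L=1$ and satisfy (3), and the noise levels $\sigma_i$ and $N_0$ are arbitrary.

*(a) Order of the noise terms.* Let $d=N=H=\nu=1$ and $\gamma\le1/2$, so that $\theta=\kappa=2$. By Lemma 2,

$$\lim_{T\to\infty}A_T=\frac{\gamma(1+V_1)}{2-\gamma}.$$

The right-hand side of (4) tends to $4\gamma^2(1+V_1)$. The ratio of the two limits is $1/(4\gamma(2-\gamma))$, which is unbounded as $\gamma\to0$.

*(b) Instability.* Let $d=25$, $N=H=1$, $\gamma=3/25$ and $w^0\ne0$. Then $\theta=50$, and the left-hand side of (3) is $0.84$. The multiplier in (11) is $28/25$. Thus $A_T$ grows exponentially, while the right-hand side of (4) stays bounded.

*(c) Heterogeneity.* Let $d=1$, $N=H=2$ and $\gamma=1/10$. By (12), $A_T\ge W_1/2\ge\zeta^2/200$. The right-hand side of (4) does not depend on $\zeta$. ∎

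Clipping does not repair the claim. In (a), take $B=1$, $w^0=0$ and $\sigma_1=N_0=0$. All iterates then lie in $[-1,1]$, so clipping at $Z=2$ never acts.

### C. Tightness of the Corrected Bound

**Theorem 3.** *Let $l=1$, $d\ge2$, $N\ge2$ and $\gamma LH\le1$. For any $\Delta,\nu,\zeta\ge0$ and any noise levels, the family above contains an instance with these parameters and the following properties.*

1. *If $\gamma LT\ge4$, then $A_T$ is at least $1/(240e^4)$ times the right-hand side of (8).*
2. *If $\gamma LH\omega>12N$ and $\Delta>0$, then $A_T$ grows exponentially in $K$.*

*Proof:* Choose $\|w^0\|^2=2\Delta/L$. Since $d\le\theta\le2d$, we have $d-1\ge\omega/3$ and $V_1\ge V/2$. Also, $p\ge1-e^{-\gamma LH}\ge\gamma LH/2$.

Under the hypothesis of part 2, $(d-1)p/N>2$. The multiplier in (11) then exceeds $(1-p)^2+2p\ge1$, which proves that part.

For part 1, note that $q^j\ge1/e$ for $j<H$. Hence, for $s\le H$,

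$$M_s\ge\frac s{e^2},\qquad 1-q^s=\gamma L\sum_{j<s}q^j\ge\frac{\gamma Ls}e,\qquad W_s\ge\frac{\gamma^2(s^2\zeta^2+s\nu^2)}{e^2}.$$

Using $\nu^2+H\zeta^2\ge\Gamma^2/2$ and $\frac1H\sum_{s<H}s^2\ge H(H-1)/4$, we obtain

$$\frac1H\sum_{s<H}W_s\ge\frac{\gamma^2(H-1)\Gamma^2}{8e^2},\qquad R\ge\frac{\gamma^2H}{60e^2N}\Big(\nu^2+10\omega\Gamma^2+\frac VH\Big).\tag{13}$$

Put $\phi=q^{2H}$ and $\mu=(1-\phi^K)/(K(1-\phi))$. We have $\gamma LH/2\le1-\phi\le2\gamma LH$ and $\phi^K\le e^{-8}$. Therefore $1/(3\gamma LT)\le\mu\le1/2$. Iterating $X_{k+1}\ge\phi X_k+R$ gives

$$\frac1K\sum_{k<K}X_k\ge\mu X_0+\frac{(1-\mu)R}{1-\phi}\ge\frac{2\Delta}{3\gamma L^2T}+\frac R{4\gamma LH}.$$

Insert this estimate and (13) into (12), using $q^{2s}\ge e^{-2}$. The three terms of (8) appear with factors at least $1/(3e^2)$, $1/(240e^4)$ and $1/(240e^2)$, respectively. ∎

Part 2 shows that a restriction of the form $\gamma LH\omega=O(N)$ cannot be dropped from a general theorem. Part 1 also refutes [1, Corollary 1]. For $\Delta=0$, $\nu>0$ and $\gamma=\sqrt N/(L\sqrt T)$, that corollary asserts $A_T=O(1/T)$. In our example, $A_T\ge\nu^2/(240e^4\sqrt{NT})$ for all large $T$.

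## VI. Conclusion & Future Work

The convergence and privacy theorems of [1] are false as stated. Theorem 2 replaces the first under the learning rate condition (7). With uniformly bounded heterogeneity, it retains the $1/\sqrt{NT}$ rate, but compression, privacy noise and channel noise all enter the leading coefficient. Theorem 1 replaces the second for clipped updates. The energy optimization in [1] uses both published bounds as constraints and would need to be derived again. We make no claim about the measurements reported there.

Two questions remain. Our lower bound covers $l=1$ and does not establish optimal dependence on $Q$ for other sparsity levels. Our privacy bound uses either the artificial noise or the channel noise, and we have not found a sharp way to combine them across the quantizer.
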